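\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{thmtame}{Tameness theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterex}{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\relu}{ReLU}

\title[Implementation Invariance in Layer-Wise Attribution]{The Cost of Implementation Invariance in Layer-Wise Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  We prove that an implementation invariant attribution rule that makes
  one forward pass, with $p$ numbers per neuron, and one backward pass
  depends on a ReLU network only near $p$ fixed points.  It follows that
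  LRP and DeepLIFT cannot be repaired at constant cost.  With $n$
  features, the completeness and dummy properties require exactly $n+1$
  numbers per neuron, and exactly $2^n$ if the rule is also additive and
  symmetry preserving.  We also determine, up to constant factors, how
  much further passes can help.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Layer-Wise Attribution}

An attribution method takes a network computing a function
$F:[0,1]^n\to\R$, an input and a baseline, and returns a vector
$A\in\R^n$ that divides the change in the output among the $n$ features.
Throughout, the baseline is $\zero=(0,\dots,0)$ and the input is
$\one=(1,\dots,1)$.  A lower bound for this pair applies to every method
meant to handle all pairs.

Layer-wise Relevance Propagation (LRP) \cite{bach} and DeepLIFT
\cite{shrikumar} compute attributions in the way backpropagation computes
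gradients.  A few numbers per neuron are sent up through the layers, and
then a few numbers per neuron are sent down.  The cost is that of a few
evaluations of the network, however many features there are.

Sundararajan, Taly and Yan \cite{sty} proposed to judge attribution
methods by the following properties.\footnote{Dummy is their
  Sensitivity(b), and additivity is a weak form of their Linearity.  One
  may prefer to compare functions on all of $\R^n$.  Our lower bounds
  then still hold: restrict the method to networks whose first two layers
  clip the input to $[0,1]^n$, and merge those layers into station~$0$ of
  definition~\ref{d:rule}.}

\begin{itemize}
\item \emph{Completeness.}  $A_1+\dots+A_n=F(\one)-F(\zero)$.
\item \emph{Dummy.}  If the function $F$ does not depend on $x_i$, then
  $A_i=0$.
\item \emph{Implementation Invariance.}  Networks computing the same
  function receive the same vector, which we then write $A(F)$.
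\item \emph{Additivity.}  $A(F+G)=A(F)+A(G)$.
\item \emph{Symmetry Preserving.}  If exchanging $x_i$ and $x_j$ leaves
  $F$ unchanged, then $A_i=A_j$.
\end{itemize}

They showed by example that LRP and DeepLIFT are not implementation
invariant.  Rescaled to the unit square, their example consists of the
networks
\[
  \relu(3x_1-1-x_2) \qquad\text{and}\qquad \relu(\relu(3x_1-1)-x_2)\,.
\]
These compute the same function, but DeepLIFT's Rescale rule returns
$(\frac32,-\frac12)$ for the first and $(2,-1)$ for the second.  Their
remedy, Integrated Gradients (IG), uses a whole segment of inputs.  The
Riemann sums that replace it in practice are only approximately complete.

\subsection{Can the Rules Be Repaired?}

The example leaves open whether the fault lies with these particular
rules or with layer-wise propagation itself.  Is there some other rule,
of similar cost, that satisfies completeness, dummy and implementation
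invariance?  This question is implicit in \cite{sty}, and it is the one we
settle.

\subsubsection{Earlier Work}

The negative results we know of concern specific rules.  Ancona et al.\
\cite{ancona} write $\epsilon$-LRP and DeepLIFT as backpropagation with
modified derivatives.  Montavon \cite{montavon} compares gradient and
propagation methods axiom by axiom.  Rao, B\"ohle and Schiele \cite{rao}
show that passing to an equivalent network can move nearly all the
attribution given by the $z^+$ rule.  New conserving rules continue to be
proposed \cite{hayashi}.

On the positive side, Hesse, Schaub-Meyer and Roth \cite{hesse} obtain IG
from a single pass for ReLU networks without biases.  The
characterizations in \cite{lhr,lr} describe the methods that satisfy
various lists of axioms, without asking whether they can be computed layer
by layer.  We know of no earlier lower bound that covers all propagation
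rules.

\subsubsection{Our Results}

We allow each layer to compute its messages from its whole weight matrix
and from everything it has received.  The formulas may be nonlinear,
discontinuous, and different for each layer and architecture.  Apart from
a mild regularity condition, we restrict only the number of passes and the
\emph{width}, which is the number of reals sent per neuron.  The next
table gives the optimal costs.  In its last column $3\le w\le n$.

\begin{center}
\medskip
\begin{tabular}{lcc}
\hline
Properties & Forward width & Passes needed\\
 & for one pass & at width $w$\\
\hline
complete, dummy, invariant & $n+1$ & $\Theta(\log n/\log w)$\\
also additive & $n+1$ & $\Theta(n/w)$\\
also symmetry preserving & $2^n$ & $\Theta(2^n/w)$\\
\hline
\end{tabular}
\medskip
\end{center}

Every entry is attained by a method that merely evaluates $F$ at some
points.  So for these properties, access to the layers saves at most a
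constant factor.

\subsubsection{Method}

Our starting point is the test used by Lerma and Lucas \cite{lerma} to
make an argument of \cite{sty} rigorous.  They apply a path method to a
product of two ramps that are flat outside a chosen window, and read from
the attributions where the path must run.  A propagation rule comes with
no path, but functions built from such ramps still reveal where it looks.
We give the ramps adjustable heights and count dimensions to show that it
looks at few places.

The exchange of layers in proposition~\ref{p:paste} is the rectangle
argument of communication complexity \cite{kn}, and dimension counts for
real messages appear in Abelson \cite{abelson}.  The adversary in
theorem~\ref{t:passes} is in the spirit of Raz and McKenzie \cite{rm}.
Theorem~\ref{t:one} has a classical relative in geometry, where product
preserving functors on manifolds are determined by jets
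\cite[Chapter~VIII]{kms}.  There every intermediate object depends only on
the function computed, while here only the final answer has to.

\section{Main Results}

First we specify the networks and the rules.  We write $\|\cdot\|$ for the
maximum norm, and cubes are closed and parallel to the axes.

\begin{definition}
  An \emph{architecture} is a list of positive integers
  $n_0,\dots,n_d$ with $n_0=n$ and $n_d=1$.  A \emph{network} consists of
  affine maps $\theta_k:\R^{n_{k-1}}\to\R^{n_k}$, whose coefficients are
  the \emph{weights} of layer $k$.  It computes
  $\theta_d\circ\relu\circ\dots\circ\relu\circ\,\theta_1$.  We denote by
  $\PL$ the class of functions on $[0,1]^n$ computed by networks.
\end{definition}

The class $\PL$ is closed under linear combinations, maxima and minima.
A nonnegative value can be copied from one layer to the next, and unused
neurons can be added, so finitely many networks can always be given a
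common architecture.  We will build networks from
\[
  g(s)=\min(1,\max(0,s))\,,\qquad
  \clip(s,c)=\max(-c,\min(s,c))\quad (c\ge0)\,.
\]
For instance the \emph{bump} $g(2-\|x-y\|/\delta)$ is in $\PL$.  It equals
$1$ within distance $\delta$ of $y$, and $0$ beyond distance $2\delta$.

We fix an o-minimal expansion of the real field \cite{vdd}, and call a set
or map \emph{definable} if it is definable there, with parameters.  The
reader may think of maps given by finite formulas made of real constants,
arithmetic operations, $\exp$, $\log$ and case distinctions by
inequalities.  These are covered by Wilkie's theorem \cite{wilkie}.

\begin{definition}\label{d:rule}
  A \emph{propagation rule} with $R$ passes, forward width $p$ and
  backward width $q$ gives, for each architecture, a procedure of the
  following form.  There are stations $0,\dots,d$.  Station $k\ge1$ knows
  the weights of layer $k$, and station $0$ knows no weights.  Each pass
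  has two parts:
  \begin{itemize}
  \item for $k=0,\dots,d-1$, station $k$ sends $pn_k$ reals to station
    $k+1$;
  \item for $k=d-1,\dots,0$, station $k+1$ sends $qn_k$ reals to station
    $k$.
  \end{itemize}
  Each message is a definable function of the sender's weights and of all
  messages it has received so far.  After $R$ passes, station $0$ outputs
  $A$, a definable function of the messages it has received.  The
  \emph{width} of the rule is $w=\max(p,q)$.
\end{definition}

Gradient times input, guided backpropagation and the usual LRP rules have
$R=p=q=1$.  DeepLIFT has one pass, with $(p,q)=(2,1)$ for Rescale and
$(3,2)$ for RevealCancel.  A Riemann sum for IG with $m$ terms has one
pass and $p=q=m$.  So does any definable method that evaluates $F$ at $m$
fixed points.

Cutting a network after layer $k$ splits its weights into a lower part
$\alpha$ and an upper part $\beta$.  The \emph{transcript} at the cut is
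the list of the $R(p+q)n_k$ reals exchanged by stations $k$ and $k+1$.

\begin{prop}[Exchange of Layers]\label{p:paste}
  The attribution is determined by the lower part and the transcript.  If
  two networks $(\alpha,\beta)$ and $(\alpha',\beta')$ of the same
  architecture have the same transcript, then $(\alpha,\beta')$ receives
  the same attribution as $(\alpha,\beta)$.
\end{prop}
\begin{proof}
  What the stations on one side do is determined by their weights and by
  the messages that have crossed the cut so far.  This gives the first
  claim.  By induction on the messages, it also shows that
  $(\alpha,\beta')$ produces the common transcript, which gives the
  second.
\end{proof}

To use this we need many networks with one transcript.  We will get them
from the following standard facts.

\begin{thmtame}\leavevmode
  \begin{itemize}
  \item[(a)] A definable subset of $\R$ is a finite union of points and
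    intervals.
  \item[(b)] In a definable family of sets, the number of connected
    components is bounded.
  \item[(c)] The boundary of a definable set is nowhere dense.  A
    definable map on $\R^r$ is $C^1$ outside a closed nowhere dense
    definable set.
  \item[(d)] A point can be chosen in each member of a definable family of
    nonempty sets, as a definable function of the parameter.
  \end{itemize}
\end{thmtame}
\begin{proof}
  See \cite{vdd}, Chapters 1, 3, 4, 6 and 7.
\end{proof}

When we apply the next result to a map defined on a subset of $\R^r$, we
extend the map by zero.

\begin{prop}[Large Fibers]\label{p:fiber}
  Let $\Phi_\lambda:\R^r\to\R^m$ be a definable family of maps.  There is
  $c>0$ such that, for every $\lambda$ and every cube $Q$, there are a
  cube $Q'\subseteq Q$ with side $c$ times that of $Q$, and a set $I$ of
  at most $m$ coordinates, with these properties:
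  \begin{itemize}
  \item[(1)] $\Phi_\lambda$ is continuous on $Q'$.
  \item[(2)] Suppose that $u\in\R^r$ vanishes on $I$, and that the closed
    ball of radius $r\|u\|$ about $z$ lies in $Q'$.  Then that ball
    contains a point $z'$ with $\Phi_\lambda(z')=\Phi_\lambda(z)$ and
    $z'_e=z_e+u_e$ for all $e\notin I$.
  \end{itemize}
  In particular, if $\Phi:[0,\infty)^r\to\R^m$ is definable and $r>m$,
  then:
  \begin{itemize}
  \item[(3)] Some coordinate takes infinitely many values on some fiber of
    $\Phi$.
  \item[(4)] For every $M$ there are $a,b$ with $\Phi(a)=\Phi(b)$ and
    $\|a-b\|\ge M$.
  \end{itemize}
\end{prop}
\begin{proof}
  Where $\Phi_\lambda$ is $C^1$, record the rank $\nu$ of its Jacobian and
  the position of a $\nu\times\nu$ minor of largest absolute value, with
  ties broken in a fixed order.  Let $E_\lambda$ be the complement of the
  set of points near which $\Phi_\lambda$ is $C^1$ and this record is
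  constant.  These sets form a definable family, and by (c) they are
  closed and nowhere dense.  By (b) there is $N$ such that
  $E_\lambda\cap P$ has at most $N$ components, for every $\lambda$ and
  every affine subspace $P$.

  We now use a standard grid count, see \cite{yc}.  Take a grid whose mesh
  is $1/s$ times the side of $Q$, translated so that none of its vertices
  in $Q$ lies in $E_\lambda$.  At least $(s-1)^r$ grid cubes lie in $Q$.
  If one of them meets $E_\lambda$, take a face of least dimension that
  does.  This face has positive dimension and its relative boundary misses
  $E_\lambda$.  Hence its relative interior contains a whole component of
  $E_\lambda\cap P$, where $P$ is its affine span.  There are at most
  $2^r(s+1)^{r-1}$ such spans, and a face belongs to at most $2^r$ cubes.
  So at most $4^rN(s+1)^{r-1}$ of the cubes meet $E_\lambda$.  For a
  large $s$ depending only on $r$ and $N$, some cube $Q'$ misses it.  This
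  gives (1), with $c=1/s$.

  The record is constant near $Q'$.  Let $I$ be the set of columns of the
  recorded minor, empty if $\nu=0$.  At each point there is a unique
  vector $v$ in the kernel of the Jacobian that agrees with $u$ outside
  $I$, and it varies continuously.  Cramer's rule and the maximality of
  the minor give $\|v\|\le r\|u\|$.  Follow an integral curve of $v$ from
  $z$ for unit time.  It stays in the ball and $\Phi_\lambda$ is constant
  along it, so its endpoint satisfies (2).

  If $r>m$, some coordinate lies outside $I$, and (2) gives (3).  For (4),
  take $Q\subset[0,\infty)^r$ so large that $Q'$ has side at least $M$.
  By the Borsuk--Ulam theorem, $\Phi$ agrees at two antipodal points of
  the boundary of $Q'$.
\end{proof}

Next we define the set of places where a method looks.

\begin{definition}
  The \emph{support} $S$ of an implementation invariant method is the set
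  of points $y\in[0,1]^n$ such that, for every neighborhood $U$ of $y$,
  there are $F,G\in\PL$ that agree outside $U$ and have $A(F)\ne A(G)$.
\end{definition}

\begin{prop}\label{p:support}
  If $F,G\in\PL$ agree on a neighborhood of $S$, then $A(F)=A(G)$.
\end{prop}
\begin{proof}
  The closure $C$ of $\{F\ne G\}$ is compact and misses $S$.  So each of
  its points has a neighborhood inside which no change to any function
  affects $A$.  By compactness there are bumps $\beta_1,\dots,\beta_m$,
  each vanishing outside one such neighborhood, whose sum is at least $1$
  on $C$.  Let $M=\max|G-F|$ and
  \[
    F_l=F+\clip\bigl(G-F,\;M(\beta_1+\dots+\beta_l)\bigr)\,.
  \]
  Then $F_0=F$ and $F_m=G$.  Since $F_l=F_{l-1}$ wherever $\beta_l=0$, we
  have $A(F_l)=A(F_{l-1})$ for each $l$.
\end{proof}

Our first theorem assumes none of the listed properties except invariance.
Note that the backward width does not appear in its conclusion.

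\begin{thm}\label{t:one}
  The support of an implementation invariant propagation rule with one
  pass and forward width $p$ has at most $p$ points.
\end{thm}
\begin{proof}
  Suppose that it contains distinct points $y_0,\dots,y_p$.  Choose
  disjoint neighborhoods $U_l$ of these points, and bumps $\beta_l$ that
  equal $1$ on $U_l$ and $0$ on the other neighborhoods.  Choose $F_l,G_l$
  that agree outside $U_l$ and have $A(F_l)\ne A(G_l)$.  Let $M>0$ bound
  all the functions $|G_l-F_l|$, and put
  \[
    J=np+1\,,\qquad r=(p+q)(n+2)+1\,.
  \]
  We consider networks made of three blocks of layers, with nonnegative
  parameters $t\in\R^{J\times(p+1)}$ and $a,b\in\R^r$.
  \begin{itemize}
  \item The bottom block maps $x$ to $(x,N_1,\dots,N_J)$, where
    $N_j=\sum_l t_{jl}\beta_l(x)$.
  \item The middle block selects one value $v=N_j$ and outputs
    $(x,v,\psi_a(v))$.  Here $\psi_a=\sum_{s=1}^r a_sh_s$, and the $h_s$
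    are nonnegative tent functions with $h_s(\tau_s)=1$ and
    $h_s(\tau_{s'})=0$ for $s'\neq s$, at distinct numbers
    $\tau_1,\dots,\tau_r$.
  \item The top block, for one index $l$, maps $(x,v,z)$ to
    \[
      F_l(x)+\clip\bigl(G_l(x)-F_l(x),\;|z-\psi_b(v)|\bigr)\,.
    \]
  \end{itemize}
  Fix one architecture that accommodates all choices of $j$, $l$, $\tau$
  and the parameters, with $t$, $a$ and $b$ entering the weights linearly.

  There is only one pass, so the forward message leaving the bottom block
  is a definable function of $t$ alone.  It has $p(n+J)<J(p+1)$ entries.
  By proposition~\ref{p:fiber}(3) there are a coordinate $(j,l)$ and
  parameters $t^1,\dots,t^r$ that give the same message and for which the
  numbers $\tau_s=t^s_{jl}$ are distinct.  We use these $j$, $l$ and
  $\tau$ in the other two blocks, and write $(t,a,b)$ for the resulting
  network.

  Now cut between the middle and top blocks.  The transcript of
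  $(t^s,a,a)$ at this cut depends on $t^s$ only through the forward
  message leaving the bottom block, so it is the same for all $s$.  It is
  a definable function of $a$ with $r-1$ entries.  By
  proposition~\ref{p:fiber}(4) there are $a$ and $b$ with the same
  transcript, and an index $s$ with $|a_s-b_s|\ge M$.  Take $t=t^s$.
  Proposition~\ref{p:paste}, applied to $(t,a,a)$ and $(t,b,b)$, shows
  that $(t,a,a)$ and $(t,a,b)$ receive the same attribution.

  The network $(t,a,a)$ computes $F_l$.  On $U_l$ we have $v=\tau_s$, so
  $|\psi_a(v)-\psi_b(v)|\ge M$ and $(t,a,b)$ outputs $G_l$ there.  Outside
  $U_l$ it outputs $F_l=G_l$.  Hence $A(F_l)=A(G_l)$, contrary to the
  choice of these functions.
\end{proof}

With several passes a rule can decide where to look from what it has
already seen.  For additive rules this is of little use.

\begin{thm}\label{t:add}
  The support of an additive, implementation invariant propagation rule
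  has at most $R(p+q)$ points.
\end{thm}
\begin{proof}
  Let $m=R(p+q)$, and suppose that the support contains distinct points
  $y_0,\dots,y_m$.  Choose $U_l$, $\beta_l$, $F_l$, $G_l$ as before.  The
  function $D_l=G_l-F_l$ vanishes outside $U_l$, and $A(D_l)\ne0$.  Choose
  a linear form $\xi$ on $\R^n$ that is nonzero at every $A(D_l)$, and put
  \[
    \varphi_l(c)=\xi\bigl(A(\clip(D_l,c))\bigr)\,,\qquad c\ge0\,.
  \]
  This function is definable, because $c$ can be treated as a weight in a
  fixed architecture.  It is zero at $0$ and nonzero for large $c$.  By
  (a), there is $c_l>0$ such that $\varphi_l(c_l)\ne0$ and $\varphi_l$
  does not take the opposite sign on $[0,c_l]$.  Replacing $D_l$ by $-D_l$
  if necessary, we have $\varphi_l\ge0$ on $[0,c_l]$ and
  $\varphi_l(c_l)>0$.

  Let $J=nm+1$.  For nonnegative $a,b\in\R^{J\times(m+1)}$, form a network
  $(a,b)$ of two blocks.  The lower block outputs $x$ and the $J$ values
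  $N_j=\sum_la_{jl}\beta_l(x)$.  The upper block outputs
  \[
    \sum_l\clip\bigl(D_l(x),\min(h,c_l)\bigr)\,,\qquad\text{where}\quad
    h=\sum_j\Bigl|N_j-\sum_lb_{jl}\beta_l(x)\Bigr|\,.
  \]
  The transcript of $(a,a)$ between the blocks has $m(n+J)<J(m+1)$
  entries.  By propositions~\ref{p:fiber}(4) and~\ref{p:paste}, there are
  $a,b$ with $\|a-b\|\ge\max_lc_l$ such that $(a,b)$ and $(a,a)$ receive
  the same attribution.  That attribution is zero, since $(a,a)$ computes
  the zero function.

  On $U_l$, however, $h$ is the constant $h_l=\sum_j|a_{jl}-b_{jl}|$.  So
  $(a,b)$ computes $\sum_l\clip(D_l,\min(h_l,c_l))$, and $\xi$ maps its
  attribution to $\sum_l\varphi_l(\min(h_l,c_l))$.  Every term is
  nonnegative, and one is positive because $h_l\ge c_l$ for some $l$.
  This is a contradiction.
\end{proof}

The other properties force the support to be large.

\begin{cor}\label{c:cost}
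  Suppose that a propagation rule satisfies completeness, dummy and
  implementation invariance.
  \begin{itemize}
  \item[(1)] If $R=1$ then $p\ge n+1$.  If the rule is additive then
    $R(p+q)\ge n+1$.
  \item[(2)] If the rule is additive and symmetry preserving then
    $R(p+q)\ge2^n$, and $p\ge2^n$ when $R=1$.
  \end{itemize}
\end{cor}
\begin{proof}
  By theorems~\ref{t:one} and~\ref{t:add}, the support $S$ is finite in
  each case, and it is enough to bound $|S|$ from below.  Completeness
  implies $\zero,\one\in S$.

  Proof of (1).  Join two points of $S$ if they differ in exactly one
  coordinate.  Suppose that the component of $\one$ does not contain
  $\zero$, and let $\chi:S\to\{0,1\}$ be its indicator.  Points of $S$
  that agree outside coordinate $i$ have the same value of $\chi$.  So,
  using bumps in the other coordinates, we can build $G_i\in\PL$ that does
  not depend on $x_i$ and equals $\chi(y)$ near each $y\in S$.  By
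  proposition~\ref{p:support}, the functions $G_1,\dots,G_n$ share one
  attribution vector.  Its entries vanish by the dummy property and add up
  to $1$ by completeness, which is impossible.  Thus $S$ contains a path
  from $\zero$ to $\one$ that changes one coordinate at a time, and
  $|S|\ge n+1$.

  Proof of (2).  Choose $0<u<v<1$ so that no coordinate of a point of $S$
  lies in $[u,v]$.  For nonempty $T\subseteq\{1,\dots,n\}$ let
  \[
    E_T(x)=\min_{i\in T}\,g\Bigl(\frac{x_i-u}{v-u}\Bigr)\,.
  \]
  This is the test function of \cite{lerma} with a minimum in place of the
  product, and it plays the part of a unanimity game \cite{shapley}.  By
  dummy, symmetry and completeness, $A_i(E_T)=1/|T|$ for $i\in T$.

  Call $\{i:y_i>v\}$ the pattern of $y$.  Suppose that a set $P$, of size
  $k$, is the pattern of no point of $S$.  Then $k\ge1$, because
  $\zero\in S$.  By inclusion and exclusion, the function
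  $F=\sum_{T\supseteq P}(-1)^{|T|-k}E_T$ vanishes near $S$, so $A(F)=0$.
  But for $i\in P$ additivity gives
  \[
    A_i(F)=\sum_{j=0}^{n-k}\binom{n-k}{j}\frac{(-1)^j}{k+j}
    =\int_0^1t^{k-1}(1-t)^{n-k}\,dt>0\,.
  \]
  Hence all $2^n$ patterns occur in $S$.
\end{proof}

It remains to treat several passes without additivity.  Here even
implementation invariance is not needed, because a cheap rule cannot
reliably name one feature on which the function depends.

\begin{thm}\label{t:passes}
  If a propagation rule with $R$ passes and width $w\geq1$ satisfies
  completeness and dummy, then $n<3(2w+2)^{2R}$.
\end{thm}
\begin{proof}
  Let $K=2w+2$, $L=K^{2R}$ and $J=wn$, and suppose that $n\ge3L$.  Write
  $\sigma=x_1+\dots+x_n$, and for $1\le l\le L$ and $1\le i\le n$ let
  \[
    E_{l,i}(x)=g(\sigma-x_i-3l+3)\,.
  \]
  This function does not depend on $x_i$.  It is $0$ for $\sigma\le3l-3$
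  and $1$ for $\sigma\ge3l-1$, so $E_{l,i}(\one)-E_{l,i}(\zero)=1$.  We
  will find an index $l$ and networks computing $E_{l,1},\dots,E_{l,n}$
  that all receive the same attribution.  As in corollary~\ref{c:cost},
  this contradicts completeness and dummy.

  \emph{The networks.}  The intervals $P_l=[3l-4,3l+1]$ with $l$ of a
  given parity are disjoint.  Choose piecewise linear $\beta_l\ge0$ that
  equals $1$ on $P_l$ and $0$ on the other intervals of its parity.  For
  nonnegative $a,b\in\R^{J\times L}$, form a network $(a,b)$ of two
  blocks.  The lower block outputs $x$ and the $2J$ values
  \[
    N_j^{\varepsilon}=\sum_{l\,\equiv\,\varepsilon\ (\mathrm{mod}\ 2)}a_{jl}\,\beta_l(\sigma)\,,
    \qquad 1\le j\le J\,,\quad\varepsilon\in\{0,1\}\,.
  \]
  To describe the upper block, put
  \[
  \begin{aligned}
    \chi_l&=\min\bigl(g(\sigma-3l+4),\,g(3l+1-\sigma)\bigr)\,,\\
    H_l(x,h)&=\max\Bigl(g(h-n),\,\max_i\min\bigl(E_{l,i}(x),1-|h-i|\bigr)\Bigr)\,.
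  \end{aligned}
  \]
  Both take values in $[0,1]$.  The first is $1$ for
  $\sigma\in[3l-3,3l]$ and $0$ for $\sigma\notin P_l$.  The second is $0$
  for $h\le0$, is $E_{l,i}(x)$ for $h=i$, and is $1$ for $h\ge n+1$.  The
  upper block outputs the maximum of $g(\sigma-3L+1)$ and the $L$ terms
  \[
    \min\Bigl(\chi_l,\;H_l\bigl(x,\,\max_j(N_j^{\,l\bmod2}-b_{jl})\bigr)\Bigr)\,.
  \]
  Wherever $\chi_l\ne0$, the second argument of $H_l$ is the constant
  \[
    h_l=\max_j\,(a_{jl}-b_{jl})\,.
  \]
  We claim that $(a,b)$ computes $E_{l,i}$ whenever
  \begin{equation}\label{e:pattern}
    h_k\le0\ \text{ for }k<l\,,\qquad h_l=i\,,\qquad
    h_k\ge n+1\ \text{ for }k>l\,.
  \end{equation}
  Indeed, the terms with $k<l$ vanish, and those with $k>l$ equal
  $\chi_k$.  For $\sigma\le3l-1$ only term $l$ can be nonzero, and it
  equals $E_{l,i}$.  For $\sigma\ge3l-1$ one of the quantities in the
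  maximum equals $1$.

  \emph{The adversary.}  Exactly $2R$ messages cross the cut between the
  blocks, each with at most $w(n+2J)=(2w+1)J$ entries.  We fix them one at
  a time.  After $s$ messages we will have sets $X$ and $Y$ of values of
  $a$ and $b$, an interval $V$ of $K^{2R-s}$ indices, a set
  $\Lambda\subseteq\{1,\dots,J\}\times V$ of \emph{live} coordinates, and
  a cube $Q\subset\R^\Lambda$.  The other coordinates in
  $\{1,\dots,J\}\times V$ are \emph{dead}.  We maintain these conditions:
  \begin{itemize}
  \item[(i)] All networks in $X\times Y$ produce the $s$ fixed messages.
  \item[(ii)] The projections of $X$ and of $Y$ to $\R^\Lambda$ both
    contain $Q$.
  \item[(iii)] Fewer than $J$ coordinates are dead.
  \item[(iv)] On $X\times Y$ we have $h_l\le0$ for $l$ to the left of $V$,
    $h_l\ge n+1$ for $l$ to the right of $V$, and $a_e\le b_e$ for every
    dead coordinate $e$.
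  \end{itemize}
  At the start $V=\{1,\dots,L\}$, all coordinates are live, and
  $X=Y=Q=[0,T]^{J\times L}$, with $T$ to be chosen.

  Suppose that the lower block sends the next message.  By (ii) and (d),
  choose definably, for each $z\in Q$, an element of $X$ with live
  coordinates $z$, and let $\Phi(z)$ be the message it sends.
  Proposition~\ref{p:fiber} gives a cube $Q'\subseteq Q$, say with center
  $z^0$ and side $4\rho$, and a set $I\subseteq\Lambda$ with
  $|I|\le(2w+1)J$.  Fewer than $KJ$ coordinates are dead or in $I$.  Split
  $V$ into $K$ equal intervals, and choose one of them, $V'$, that carries
  fewer than $J$ such coordinates.  The new live set $\Lambda'$ consists
  of the $(j,l)\in\Lambda\setminus I$ with $l\in V'$.  Thus (iii) is
  preserved.

  Define $\eta\in\R^\Lambda$ to be $0$ on $\Lambda'$, to be $1$ at the
  coordinates $(j,l)$ with $l$ to the right of $V'$, and to be $-1$
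  elsewhere.  Fix the message $\Phi(z^0+\rho\eta)$.  Keep those $a\in X$
  that send this message and satisfy
  $\|a_\Lambda-z^0-\rho\eta\|\le\rho/4$.  Keep those $b\in Y$ that satisfy
  $\|b_\Lambda-z^0\|\le\rho/4$.  Then (i) holds.  By
  proposition~\ref{p:fiber}(2), applied at $z^0+\rho\eta$, so does (ii),
  for the cube in $\R^{\Lambda'}$ with center $z^0_{\Lambda'}$ and radius
  $\rho/(4|\Lambda|)$.  If the upper block sends the message, we do the
  same with $X$ and $Y$ exchanged and with $z^0-\rho\eta$ in place of
  $z^0+\rho\eta$.

  In both cases $a_e-b_e$ is within $\rho/2$ of $\rho\eta_e$ for every
  $e\in\Lambda$.  By (iii), each $l\in V$ had a live coordinate.  Hence
  (iv) is preserved, provided that $\rho\ge2(n+1)$.

  At each step, $X$ and $Y$ are described by finitely many discrete
  choices and a bounded number of real parameters, namely $T$ and the
  earlier messages, centers and radii.  So these sets, and by (d) the maps
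  $\Phi$, range over finitely many definable families that do not depend
  on $T$.  By proposition~\ref{p:fiber}, each step shrinks the side of $Q$
  by at most a factor independent of $T$.  We can therefore choose $T$ so
  large that $\rho\ge2(n+1)$ at every step and the last cube has side at
  least $n$.

  \emph{Conclusion.}  At the end $V$ is a single index $l$, and $\Lambda$
  is nonempty.  Let $z$ be the top corner of $Q$.  Choose $a\in X$ with
  $a_\Lambda=z$, and for each $i$ choose $b^i\in Y$ with
  $b^i_\Lambda=z-(i,\dots,i)$.  By (iv), the network $(a,b^i)$ satisfies
  (\ref{e:pattern}), so it computes $E_{l,i}$.  These $n$ networks have
  the same lower part and the same transcript.  By
  proposition~\ref{p:paste} they receive the same attribution.
\end{proof}

Three simple methods give the matching upper bounds and complete the table
in the introduction.

\begin{example}\label{x:upper}
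  Let $y^k$ be the vertex whose first $k$ coordinates are $1$ and whose
  other coordinates are $0$.  The method $A_i=F(y^i)-F(y^{i-1})$ has all
  the listed properties except symmetry, and uses $n+1$ values of $F$.
  Its average over all orders of the features is the Shapley value, which
  has all five properties and uses $2^n$ values.  These values can be
  computed in one pass, or $w$ at a time.

  Without additivity we can search.  If $F(\one)=F(\zero)$, return zero.
  Otherwise keep indices $j<k$ with $F(y^j)\ne F(y^k)$, starting from $0$
  and $n$.  A pass of width $w\ge3$ splits this range into at most $w-1$
  nearly equal parts, and keeps the first part at whose ends $F$ differs.
  After $\lceil\log n/\log(w-1)\rceil$ passes we have $k=j+1$, and we give
  all of $F(\one)-F(\zero)$ to feature $k$.  This method satisfies
  completeness, dummy and implementation invariance.
\end{example}

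Finally we show that two of the hypotheses cannot be omitted.

\begin{counterex}
  Some regularity of the messages is necessary.  Using an injection of
  $\R^r$ into $\R$, each station could pack its weights and its incoming
  message into one real number.  The whole network could then be reported
  to station $0$, and every attribution method would have $R=p=q=1$.
\end{counterex}

\begin{counterex}
  The bound $2^n$ fails without additivity.  Let $Z$ consist of the
  $O(n^4)$ vertices within Hamming distance $3$ of some $y^k$, and
  evaluate $F$ on $Z$ in one pass.  Call two features \emph{linked} if
  swapping them never changes $F$ between two points of $Z$.  Call a
  feature \emph{idle} if flipping it never does.  Divide
  $F(\one)-F(\zero)$ equally among the features that no chain of links
  joins to an idle feature, and give zero to the rest, including the idle
  ones.  This is implementation invariant.  It satisfies dummy and
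  preserves symmetry, because ignored features are idle and symmetric
  features are linked.

  For completeness, we must show that $F(\one)=F(\zero)$ if every feature
  is joined to an idle one.  Fix $k$ and a chain of distinct linked
  features from $k$ to an idle feature.  Regard $y^{k-1}$ as $y^k$ with a
  hole at $k$.  Fill the hole by swapping the next $1$ on the chain back
  through the zeros in between, which moves the hole further along the
  chain.  When no $1$ remains beyond the hole, flip the idle feature to
  $1$ and swap that $1$ back into the hole.  We arrive at $y^k$ without
  leaving $Z$ or changing $F$.  Hence $F(y^{k-1})=F(y^k)$ for every $k$.
\end{counterex}

\section{Conclusions}

The failure of LRP and DeepLIFT to satisfy the axioms of \cite{sty} is
shared by every propagation rule of comparable cost.  In one pass,
implementation invariance confines a rule to neighborhoods of as many
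points as it carries numbers per neuron.  Completeness and dummy then
require $n+1$ points, and additivity with symmetry requires as many as the
Shapley value uses.  With bounded width and a bounded number of passes,
completeness and dummy alone are incompatible for large $n$.

These results concern deterministic rules that satisfy the properties
exactly, on all ReLU networks.  The networks in the proofs are built
against the given rule and may have large weights.  The results therefore
leave room for restricted classes of networks, as in \cite{hesse}, and for
properties that hold approximately or in expectation, as with numerical
versions of IG.

\end{document}
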